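# The smallest designs that outperform the full factorial design in a high-dimensional cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$-point designs for the cube $[-1,1]^d$, compared by their normalised quantization error or normalised $(1-\gamma)$-covering radius. Noonan and Zhigljavsky showed that, for $d\ge 7$, a half fraction with $2^{d-1}$ points is a better quantizer than the full factorial design. We determine how far the number of points can be reduced as $d\to\infty$. For quantization, and for weak covering with fixed $0<\gamma<1$, the least number $N$ of points needed to outperform the full factorial design satisfies
$$(\ln N)^2=\tfrac58\,d\,(\ln d+\ln\ln d+O(1)).$$
Regular fractions attain this threshold. More generally, we find the best relative thickness for these criteria, up to a constant factor, for all $2\le n\le\exp(d^{2/3})$. For complete covering the threshold is strictly higher: $(\ln N)^2/(d\ln d)$ lies asymptotically between $9/8$ and $15/8$.

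## 1 Introduction

### 1.1 Main notation

- $\mathbb Z_n=\{Z_1,\dots,Z_n\}\subset\mathbb R^d$: a design, with $L=\ln n$;
- $X$: a uniform random vector on $[-1,1]^d$;
- $\varrho(x,\mathbb Z_n)=\min_i\|x-Z_i\|$, where $\|\cdot\|$ is the Euclidean norm;
- $\theta(\mathbb Z_n)=\mathbb E\varrho^2(X,\mathbb Z_n)$: the quantization error;
- $r_{1-\gamma}(\mathbb Z_n)$: the least $r$ with $\mathbb P\{\varrho(X,\mathbb Z_n)\le r\}\ge1-\gamma$;
- $\mathbb F=\{\pm\frac12\}^d$: the full factorial design;
- $\mathbb D_\delta=\{\delta\eta:\ \eta\in\{\pm1\}^d,\ \prod_j\eta_j=1\}$: the half fraction;
- a regular fraction: a scaled coset of a subgroup of $\{\pm1\}^d$;
- $c,C$: positive constants that may change from line to line. Like the constants in $O(\cdot)$ and $\asymp$, they may depend on fixed parameters such as $\gamma$, but not on $d$, $n$ or the design.

### 1.2 Main problem of interest

In [1], designs of different sizes are compared through
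$$Q_d(\mathbb Z_n)=\frac{n^{2/d}\theta(\mathbb Z_n)}{4d},\qquad R_{1-\gamma}(\mathbb Z_n)=\frac{n^{1/d}r_{1-\gamma}(\mathbb Z_n)}{2\sqrt d}.$$
The benchmark is $\mathbb F$. It has the same normalised characteristics as the one-point design $\{0\}$; in particular, $Q_d(\mathbb F)=1/12$. Since the thickness of a covering is proportional to $R_{1-\gamma}^d$, we define the *relative thickness* for the two criteria by
$$T_Q(\mathbb Z_n)=\left(\frac{Q_d(\mathbb Z_n)}{Q_d(\mathbb F)}\right)^{d/2},\qquad T_\gamma(\mathbb Z_n)=\left(\frac{R_{1-\gamma}(\mathbb Z_n)}{R_{1-\gamma}(\mathbb F)}\right)^{d}\quad(0\le\gamma<1).$$

By Anderson's inequality [2], a ball covers the largest part of the cube when it is centred at $0$. Hence one-point designs have relative thickness at least $1$. Together with [1, Lemma 2], the same inequality shows that every $\mathbb D_\delta$ has relative thickness at least $1/2$. By [1, Corollary 1], the best $\delta$ gives $T_Q(\mathbb D_\delta)<1$ for $d\ge7$, with limit $1/2$ as $d\to\infty$.

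The applications that motivate [1] call for small designs. We therefore study
$$N_Q(d)=\min\{n:\ T_Q(\mathbb Z_n)<1\text{ for some }\mathbb Z_n\}$$
and the numbers $N_\gamma(d)$ defined in the same way from $T_\gamma$.

### 1.3 Relation to earlier work

Two-level designs with a reduced value of $\delta$ performed well in the experiments of [3]. Pronzato and Zhigljavsky [4] recently recommended them for moderate $n$, on the basis of a spherically symmetric approximation and numerical evidence.

Rate-distortion theory [5] implies $N_Q(d)=e^{o(d)}$, because at every fixed positive rate a uniform source has smaller distortion than a Gaussian source with the same variance. Finer expansions are given in [6–8], but they keep the rate or the distortion level fixed. At our threshold the rate $L/d$ tends to zero, and the answer is decided by terms of order $\ln d$ in the squared distance. I know of no earlier determination of the order of $\ln N_Q(d)$ or $\ln N_\gamma(d)$.

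Random coding and exponential tilting are used below in the manner of [6, 7]. For complete covering we borrow from discrepancy theory [9, 10] the idea of holding nearly violated constraints fixed. Related algorithms are analysed for random half-spaces in [11], whereas our half-spaces are arbitrary.

### 1.4 Structure of the paper and the main results

**Theorem 1.** *Let $T$ be $T_Q$, or $T_\gamma$ with fixed $0<\gamma<1$. For all sufficiently large $d$ and all $2\le n\le\exp(d^{2/3})$,*
$$\inf_{\mathbb Z_n}T(\mathbb Z_n)\asymp\sqrt L\,\exp\Big(-\frac{2L^2}{5d}\Big).$$
*This order is attained by a subset of $\mathbb D_\delta$ for a suitable $\delta$. If $n$ is a power of $2$, the subset can be taken to be a regular fraction.*

**Theorem 2.** *Let $N$ be $N_Q(d)$, or $N_\gamma(d)$ with fixed $0<\gamma<1$. As $d\to\infty$,*
$$(\ln N)^2=\tfrac58\,d\,(\ln d+\ln\ln d+O(1)).$$
*The same formula holds if relative thickness below $1/2$ is required, so that the design outperforms every $\mathbb D_\delta$.*

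**Theorem 3.** *For complete covering, as $d\to\infty$,*
$$\big(\tfrac98-o(1)\big)\,d\ln d\ \le\ (\ln N_0(d))^2\ \le\ \big(\tfrac{15}8+o(1)\big)\,d\ln d.$$

Section 2 treats quantization. Section 3 treats weak covering and proves Theorem 2. Section 4 proves Theorem 3, whose exact constant remains open. The more technical arguments are in Appendices A and B. Except in Section 2.1, $d$ is assumed to be sufficiently large.

## 2 Quantization

Put $\xi=\sqrt3X$, $S=\|\xi\|^2$ and $H=3\varrho^2(X,\mathbb Z_n)$. The coordinates of $\xi$ have variance $1$ and fourth moment $9/5$, and
$$T_Q=n\,(\mathbb EH/d)^{d/2}.$$
The letter $\eta$ denotes a sign vector, uniform on $\{\pm1\}^d$ when random.

### 2.1 Reduction to directions

Write $Z_i=\|Z_i\|u_i$ with $\|u_i\|=1$, and let $M(x)=\max_i\langle x,u_i\rangle_+$. The distance to $Z_i$ is at least the distance to the ray through $u_i$. Hence
$$\varrho^2(x,\mathbb Z_n)\ge\|x\|^2-M(x)^2,\qquad H\ge S-M(\xi)^2.\tag{1}$$

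**Lemma 1.** *For all $d\ge 1$ and $n\ge2$, both $\mathbb EM(\xi)^2$ and $\mathbb EM(\eta)^2$ are at most $2L-1/3$.*

**Proof.** The coordinates are independent and symmetric, and their moments of order $2k$ are at most the Gaussian moments $(2k-1)!!$. Expanding the power gives the same bound for their inner product with any unit vector. By Jensen's inequality and $(2k-1)!!\le\sqrt2(2k/e)^k$,
$$\mathbb EM^2\le\big(\tfrac n2(2k-1)!!\big)^{1/k}\le2k\,e^{(y-k)/k},\qquad y=\ln(n/\sqrt2).$$
For $n=2$, the first bound with $k=1$ is $1<2\ln2-1/3$. For $n\ge3$, take $k$ to be an integer nearest to $y$. The last expression is then at most $2y+2(e^{1/2}-3/2)<2L-1/3$. ∎

By (1), both $\mathbb EH$ and $r_1^2$ are at least $d-2L+1/3$. Since $dn^{-2/d}\le d-2L+2L^2/d$, in every dimension
$$T_Q\ge1\ \text{ and }\ T_0\ge1\qquad\text{whenever }L^2\le d/6.\tag{2}$$

### 2.2 Tail estimates

Let $1\le G\le d^{2/3}$, and put $\mu=G/d$ and $\kappa=\sqrt{2G}$. For $w\in\mathbb R^d$ with $\|w\|=\kappa$, define
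$$\Delta(w)=\sum_j\omega(w_j^2-2\mu),\qquad\omega(y)=\min\{y^2,|y|\}.$$
This measures how far $w$ is from a two-level vector. If $|w_j|>1$ then $\omega(w_j^2-2\mu)\ge w_j^2/2$. Therefore
$$\sum_{j:\,|w_j|\le1}w_j^2\ge G\qquad\text{or}\qquad\Delta(w)\ge G/2.\tag{3}$$

The next three lemmas are proved in Appendix A.

**Lemma 2.** *Let $\zeta$ be $\xi$ or $\eta$, and let $m=\mathbb E\zeta_1^4$. If $\|w\|=\kappa$, then*
$$\mathbb E\exp\{\langle\zeta,w\rangle-\mu(\|\zeta\|^2-d)\}\le C\exp\Big\{G-\frac{mG^2}{3d}-c\Delta(w)\Big\}.$$

**Lemma 3.** *Let $\|w\|=\kappa$, and put*
$$U=\langle\xi,w\rangle-\mu(S-d)-2G,\qquad p=G^{-1/2}\exp\Big(-G-\frac{3G^2}{5d}\Big).$$
*For every real $a$ and every interval $I$ of length $1$,*
$$\mathbb P\{U\ge a\}\le Cpe^{-a},\qquad\mathbb P\{U\ge a,\ S\in I\}\le Cpe^{-a}/\sqrt d.$$

**Lemma 4.** *If $\|v\|=1$, $\max_j|v_j|\le2/\sqrt d$ and $1/2\le g\le d^{2/3}$, then*
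$$\mathbb P\{\langle v,\eta\rangle\ge\sqrt{2g}\}\ge c\,g^{-1/2}\exp\Big(-g-\frac{g^2}3\sum_jv_j^4\Big).$$

For the proof of Theorem 1 we take
$$G=\max\Big\{1,\ L-\frac12\ln L-\frac{3L^2}{5d}\Big\}.$$
Since $L\le d^{2/3}$, we have $G\asymp L$ and $G^2/d=L^2/d+O(1)$. It follows that
$$np\asymp1,\qquad n\big(1-2\mu+O(1/d)\big)^{d/2}\asymp ne^{-G-G^2/d}\asymp\sqrt L\,e^{-2L^2/(5d)}.\tag{4}$$

### 2.3 A random regular fraction

For $x\ne0$ and a sign vector $\eta$, put $\sigma=\|x\|/\sqrt d$ and $v=x/\|x\|$. Expanding the square gives
$$\|x-\sqrt{2\mu}\,\eta\|^2=(1-2\mu)\|x\|^2+\kappa^2(\sigma-1)^2+2\sigma\kappa(\kappa-\langle v,\eta\rangle).\tag{5}$$

Call $\xi$ *typical* if $S$ and $\sum_j\xi_j^4$ are both within $\sqrt d\ln d$ of their means. By Hoeffding's inequality, this fails with probability at most $d^{-2}$.

**Lemma 5.** *Let $\delta=\sqrt{2\mu/3}$. There is a random $n$-point subset of $\mathbb D_\delta$ such that, for every fixed typical $\xi$ and every $t\ge0$,*
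$$\mathbb P\{H>(1-2\mu)S+2+t\}\le Ce^{-t/6}.$$
*The subset is a regular fraction if $n$ is a power of $2$.*

**Proof.** Let $2^{k+1}\le n<2^{k+2}$, and take independent uniform sign vectors $\eta^{(0)},\dots,\eta^{(k)}$. The $2^k$ coordinatewise products
$$\eta^{(0)}\prod_{l\in I}\eta^{(l)},\qquad I\subset\{1,\dots,k\},$$
are uniform and pairwise independent. Together with their negatives they form a coset $\mathcal C$ with at most $n$ elements.

Let $v=\xi/\|\xi\|$ and $Y=\kappa(\kappa-\max_{\eta\in\mathcal C}\langle v,\eta\rangle)_+$. Since $\mathcal C=-\mathcal C$, we have $Y\le2G$. Typicality gives $\sum_jv_j^4=9/(5d)+O(d^{-3/2}\ln d)$.

Let $0\le t\le G-1/2$. By Lemma 4, each product satisfies $\langle v,\eta\rangle\ge\sqrt{2(G-t)}$ with probability at least $cpe^t$. If one of them does, then $Y\le2t$. Chebyshev's inequality and (4) give $\mathbb P\{Y>2t\}\le Ce^{-t}$. As $Y\le2G$, this extends to all $t\ge0$ with a larger $C$.

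By (5), the squared distance from $\xi$ to $\sqrt{2\mu}\,\mathcal C$ is at most $(1-2\mu)S+1+3Y$.

Finally, replace the last coordinate of each element of $\mathcal C$ by the product of the others. This map is a homomorphism into the half fraction, and it changes squared distances by at most $4\sqrt{6\mu}\le1$. Enlarge the image within the half fraction to exactly $n$ points, keeping it a coset if $n$ is a power of $2$, and multiply by $\delta$. ∎

### 2.4 Proof of Theorem 1 for quantization

By (4), it suffices to show that $\inf\mathbb EH=d-2G+O(1)$. The upper bound follows by averaging Lemma 5 over $\xi$, using $H\le12d$ for atypical $\xi$.

For the lower bound, take any design. Let $U_i$ be the variable of Lemma 3 with $w=\kappa u_i$, and put $Y=\max_i(U_i)_+$. Lemma 3 and (4) give $\mathbb P\{Y>t\}\le Ce^{-t}$. Moreover,
$$\kappa M(\xi)\le2G+\mu(S-d)+Y,$$
because the right side is positive and bounds every $\langle\xi,\kappa u_i\rangle$. Squaring and using $\operatorname{var}S=4d/5$, we obtain
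$$\mathbb EM(\xi)^2\le2G+2\,\mathbb EY+\frac{\mathbb E(\mu(S-d)+Y)^2}{2G}\le2G+C.$$
Now apply (1). ∎

## 3 Weak covering

Fix $0<\gamma<1$. Let $s_\gamma$ and $h_\gamma$ be the $(1-\gamma)$-quantiles of $S$ and $H$, so that $T_\gamma=n(h_\gamma/s_\gamma)^{d/2}$.

Let $f_d$ be the density of $S$. Since $f_2$ is bounded, the local limit theorem [12, Ch. VII] applies: the density of $(S-d)/\sqrt d$ converges uniformly to that of $N(0,4/5)$. Thus $s_\gamma=d+O(\sqrt d)$, and there is $\varphi_\gamma>0$ such that
$$\sup f_d\le C/\sqrt d,\qquad\sqrt d\,f_{d-k}(s_\gamma+t)\to\varphi_\gamma\tag{6}$$
for each fixed $k\ge0$, uniformly for bounded $t$.

### 3.1 Proof of Theorem 1 for weak covering

By (4), it suffices to show that $\inf h_\gamma=(1-2\mu)s_\gamma+O(1)$. Below, $K$ is a large fixed number, and the constants $C$ do not depend on it.

*Upper bound.* Let $s=s_\gamma+K$ and use the design of Lemma 5. For typical $\xi$ with $S\le s$, the probability that $H>(1-2\mu)s+2$ is at most $Ce^{-(s-S)/12}$. Averaging over $\xi$ and using (6),
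$$\mathbb P\{H>(1-2\mu)s+2\}\le\mathbb P\{S>s\}+\frac C{\sqrt d}=\gamma-\frac{K\varphi_\gamma-C+o(1)}{\sqrt d}.$$
For large $K$ this is below $\gamma$. Some realisation of the design therefore has $h_\gamma\le(1-2\mu)s+2$.

*Lower bound.* Let $s=s_\gamma-K$, take any design, and define $U_i$ as in Section 2.4. Suppose that $H\le(1-2\mu)s$ and that $s+y<S\le s+y+1$ for an integer $0\le y\le3d$. By (1), some $i$ satisfies $\langle\xi,u_i\rangle\ge\sqrt{2\mu s+y}$. We have
$$\kappa\sqrt{2\mu s}-\mu(s-d)-2G=-G\big(\sqrt{s/d}-1\big)^2\ge-1$$
and
$$\kappa\big(\sqrt{2\mu s+y}-\sqrt{2\mu s}\big)\ge\frac{\kappa y}{2\sqrt{2\kappa^2+y}}\ge\tfrac14\min\{y,\kappa\sqrt y\}.$$
Also $\mu y\le\frac18\min\{y,\kappa\sqrt y\}$, because $\mu\to0$ and $y\le 3d$. Together these inequalities give $U_i\ge\sqrt y/8-2$.

Apply the second bound of Lemma 3 and sum over $i$ and $y$. This yields
$$\mathbb P\{H\le(1-2\mu)s\}\le\mathbb P\{S\le s\}+\frac{Cnp}{\sqrt d}\le1-\gamma-\frac{K\varphi_\gamma-C+o(1)}{\sqrt d}.$$
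For large $K$ we conclude that $h_\gamma>(1-2\mu)s$. ∎

### 3.2 Designs with a bounded number of points

For bounded $n$, the constant factor in Theorem 1 leaves open whether $T_\gamma<1$. The following lemma settles this case.

**Lemma 6.** *Fix $n\ge2$. For all sufficiently large $d$, every $n$-point design has $T_\gamma\ge1$.*

**Proof.** Suppose that $T_\gamma<1$ for a sequence of designs with $d\to\infty$. Put $h=s_\gamma n^{-2/d}=s_\gamma-2L+o(1)$. Then $\mathbb P\{H\le h\}\ge1-\gamma$, so (1) gives
$$\mathbb P\{h<S\le s_\gamma\}\le\int_0^\infty f_d(h+t)\,\mathbb P\{M(\xi)^2\ge t\mid S=h+t\}\,dt.\tag{7}$$

By the moment bounds in the proof of Lemma 1, we may pass to a subsequence along which $V=(\langle\xi,u_i\rangle)_{i\le n}$ converges in law, and in all moments, to a sub-Gaussian vector $V^*$.

Given $S=s$, the law of $\xi$ is invariant under permutations and sign changes. Any $k$ coordinates have density
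$$f_{d-k}(s-x_1^2-\dots-x_k^2)/f_d(s)\tag{8}$$
with respect to their unconditional law. The moment of order $2k$ of a linear form in $\xi$ is a nonnegative combination of expectations of even monomials in at most $k$ coordinates, and odd moments vanish.

For $s=h+t$ with $t$ fixed, (8) tends to $1$ uniformly, by (6). By the method of moments and the Cramér–Wold theorem, the conditional law of $V$ therefore also converges to that of $V^*$.

Taking $k=2$ in (8) gives $f_d(s)\,\mathbb E[M^4\mid S=s]\le3n\sup f_{d-2}$. Hence the integrand in (7), multiplied by $\sqrt d$, is at most $C\min\{1,n/t^2\}$. Multiply (7) by $\sqrt d$ and pass to the limit. By Lemma 1,
$$2L\varphi_\gamma\le\varphi_\gamma\,\mathbb E\max_i(V_i^*)_+^2\le(2L-1/3)\varphi_\gamma,$$
which is impossible. ∎

### 3.3 Proof of Theorem 2

Let $F(L)=\frac12\ln L-2L^2/(5d)$. Theorem 1 says that $|\ln\inf T-F(L)|\le C_0$ for a constant $C_0$. Define $L_\pm>0$ by
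$$L_\pm^2=\tfrac58\,d\,(\ln d+\ln\ln d\pm K).$$
Then $F(L_\pm)=\mp K/4+\frac14\ln\frac58+o(1)$. For large fixed $K$, some design with $\lceil e^{L_+}\rceil$ points therefore has $T<1/2$, while $F(L_-)>C_0$.

Choose a fixed $n_0$ with $F(\ln n_0)>C_0$ for large $d$. Since $F$ is concave, $T>1$ whenever $n_0\le n\le e^{L_-}$. The cases $n<n_0$ are covered by Section 1.2, inequality (2) and Lemma 6. ∎

Two comments may help in interpreting the result.

1. The best relative thickness is far from monotone in $n$. It grows to order $d^{1/4}$ at $\ln n\asymp\sqrt d$ before falling below $1$.
2. At the threshold, the design of Lemma 5 has $\delta\asymp(\ln d/d)^{1/4}$. For the whole half fraction, the optimal $\delta$ for quantization tends to $1/2$ [1].

## 4 The price of covering the vertices

By (1), a complete covering yields a covering of the vertices by half-spaces. Comparing the total size of these half-spaces with $2^d$ gives only the constant $3/8$ in Theorem 3, which does not separate complete from weak covering. The next result, proved in Appendix B, gains a factor of almost $\sqrt d$ over that count.

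**Proposition 1.** *Fix $0<\alpha<1/2$, let $d$ be sufficiently large, and let $\sqrt d/3\le G\le\sqrt d\ln d$. Suppose that $w_1,\dots,w_n\in\mathbb R^d$ satisfy $\|w_i\|^2=2G$ and that*
$$n\le d^{1/2-\alpha}\sqrt G\,\exp\Big(G+\frac{G^2}{3d}\Big).$$
*Then some $x\in\{\pm1\}^d$ satisfies $\langle x,w_i\rangle<2G$ for every $i$.*

**Proof of Theorem 3.** *Lower bound.* Fix $\beta<9/8$, and suppose that $T_0(\mathbb Z_n)<1$ with $L^2\le\beta d\ln d$. By (2), $L^2>d/6$. Define $G$ by $d-2G=dn^{-2/d}$. Then $L-L^2/d\le G\le L$, so $G$ lies in the range of Proposition 1, and
$$\frac n{\sqrt G\exp(G+G^2/(3d))}\le\frac{Ce^{2L^2/(3d)}}{\sqrt G}\le Cd^{2\beta/3-1/4}.$$
As $2\beta/3-1/4<1/2$, the proposition applies to $w_i=\sqrt{2G}\,u_i$ for a small $\alpha>0$. It gives a vertex $x$ with $M(x)^2<2G$. By (1), $r_1^2>d-2G$, contradicting $T_0<1$.

*Upper bound.* Fix $\beta>15/8$ and let $G=\sqrt{\beta d\ln d}$. Take the origin and $n-1$ independent points $\sqrt{2\mu}\,\eta$, where
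$$n=\big\lceil K\,d\ln d\,\sqrt G\,e^{G+G^2/(3d)}\big\rceil.$$

Consider the $(2d+1)^d$ points $x$ of the grid of step $1/d$ in the cube. Those with $\|x\|^2\le d-2G$ are within squared distance $d-2G$ of the origin. For the others, $v=x/\|x\|$ satisfies $\sum_jv_j^4\le1/(d-2G)$. By Lemma 4, the probability that none of the sign vectors has $\langle v,\eta\rangle\ge\kappa$ is at most $\exp(-cKd\ln d)$.

For a large constant $K$, a union bound and (5) give a design with $\varrho^2\le d-2G+1$ on the whole grid. Each point of the cube is within $1/(2\sqrt d)$ of the grid, so $r_1^2\le d-2G+3$. Consequently
$$T_0\le Cne^{-G-G^2/d}=d^{5/4-2\beta/3+o(1)}\to0,$$
while $(\ln n)^2\sim\beta d\ln d$. ∎

Proposition 1 also applies to binary codes. Let a code of length $d$ have covering radius $d/2-\sqrt{Gd/2}$, with $G$ in the stated range. Take the $w_i$ proportional to its codewords, written as sign vectors, and use Lemma 4 for the size of a Hamming ball. The size of the code then exceeds the sphere-covering bound by a factor of at least $d^{1/2-o(1)}$.

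## Appendix A: Proofs of Lemmas 2–4

We use the following consequence of the Berry–Esseen inequality [12, Ch. V]. If the $Y_j$ are independent and $|Y_j|\le3$, then for every interval $I$ of length $1$,
$$\mathbb P\Big\{\sum_jY_j\in I\Big\}\le C\Big(1+\sum_j\operatorname{var}Y_j\Big)^{-1/2}.\tag{9}$$
The bound persists when an arbitrary independent variable is added to the sum.

**Proof of Lemma 2.** Let $\psi(t,\mu)=\ln\mathbb E\exp\{t\zeta_1-\mu(\zeta_1^2-1)\}$. Taylor expansion in $(t^2,\mu)$ gives
$$\begin{aligned}\psi(t,\mu)&=\frac{t^2}2-\frac{3-m}{24}t^4+\frac{m-1}2(\mu^2-\mu t^2)+O(t^6+\mu^3)\\&=\frac{t^2}2+\frac m3(\mu^2-\mu t^2)-\frac{3-m}{24}(t^2-2\mu)^2+O\big(|t^2-2\mu|^3+\mu^3\big).\end{aligned}$$
Since $m<3$, there is a fixed $t_0>0$ such that, for $|t|\le t_0$ and small $\mu$,
$$\psi(t,\mu)\le\frac{t^2}2+\frac m3(\mu^2-\mu t^2)-c\,\omega(t^2-2\mu)+C\mu^3.\tag{10}$$

Comparison with Gaussian moments gives $\psi(t,0)<t^2/2$ for $t\ne0$. Also $\psi(t,0)\le\sqrt3|t|$. Thus $\psi(t,0)\le(\frac12-c')t^2$ for $|t|\ge t_0$, with some $c'>0$. As $\psi(t,\mu)\le\psi(t,0)+\mu$, inequality (10) holds in this range too, once $c$ and $\mu$ are small.

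Sum (10) over $t=w_j$, using $\|w\|^2=2G$ and $d\mu^3\le1$. ∎

**Proof of Lemma 3.** Let $\widetilde{\mathbb P}$ have density $e^U/\mathbb Ee^U$. Lemma 2 gives $\mathbb Ee^U\le Cp\sqrt G\,e^{-c\Delta(w)}$.

Under $\widetilde{\mathbb P}$ the coordinates remain independent. For $j\in A=\{j:|w_j|\le1\}$, their densities on $[-\sqrt3,\sqrt3]$ lie between two positive constants. Note that $|A|\ge d-2G$. Let $A_2$ consist of the $\lfloor|A|/2\rfloor$ indices in $A$ with smallest $|w_j|$. Put $A_1=A\setminus A_2$ and $W=\sum_{j\in A_1}w_j^2\xi_j^2$.

Conditioning on all the $|\xi_j|$ fixes $S$ and leaves the signs independent. By (9) applied on $A_1$, the conditional probability that $U$ lies in a given unit interval $I'$ is at most $C(1+W)^{-1/2}$. Next apply (9) to the variables $\xi_j^2$, $j\in A_2$, which are independent of $W$. We obtain
$$\widetilde{\mathbb P}\{U\in I',\ S\in I\}\le Cd^{-1/2}\,\widetilde{\mathbb E}(1+W)^{-1/2}.$$

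In the first case of (3), $\widetilde{\mathbb E}W\ge cG$ and $\widetilde{\operatorname{var}}\,W\le3\widetilde{\mathbb E}W$. Chebyshev's inequality then gives $\widetilde{\mathbb E}(1+W)^{-1/2}\le C/\sqrt G$. In the second case, $e^{-c\Delta(w)}\le C/\sqrt G$. In both cases,
$$\mathbb P\{a\le U\le a+1,\ S\in I\}\le Cpe^{-a}/\sqrt d.$$
Summing over $a,a+1,\dots$ proves the second claim. Omitting the condition $S\in I$ and the factor $d^{-1/2}$ proves the first. ∎

**Proof of Lemma 4.** Put $z=\sqrt{2g}$ and $\Lambda(\tau)=\sum_j\ln\cosh(\tau v_j)$. For $0\le\tau\le2z$,
$$\Lambda'(\tau)=\tau+O(\tau^3/d),\qquad\Lambda''(\tau)=1+O(\tau^2/d).$$
Hence $\Lambda'(\tau)=z$ for some $\tau=z+O(z^3/d)$ in this range.

Tilt the law of $\eta$ by $e^{\tau\langle v,\eta\rangle}$. The Berry–Esseen error is $O(d^{-1/2})=o(1/z)$, so $\langle v,\eta\rangle$ lies in $[z,z+1/z]$ with tilted probability at least $c/z$. The original probability is therefore at least $(c/z)e^{\Lambda(\tau)-\tau z}$. From $\ln\cosh t\ge t^2/2-t^4/12$ and $\sum_jv_j^4\le4/d$,
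$$\Lambda(\tau)-\tau z\ge-\frac{z^2}2-\frac{z^4}{12}\sum_jv_j^4-O(z^6/d^2).$$
The last term is bounded. ∎

## Appendix B: Proof of Proposition 1

We use the Gram–Schmidt walk of [13], through the sub-Gaussian bound of Harshaw, Sävje, Spielman and Zhang [14].

**Balancing theorem [14].** *Let $0<\phi<1$, and let $a_1,\dots,a_q$ be Euclidean vectors with $\|a_j\|^2\le1-\phi$. There is a random $x\in\{\pm1\}^q$ such that $B=(\sqrt\phi\,x,\ \sum_jx_ja_j)$ satisfies $\mathbb Ee^{\langle B,v\rangle}\le e^{\|v\|^2/2}$ for all $v$.*

We choose most signs independently, at which point all constraints still have slack. The remaining signs are chosen in batches, so that the few constraints close to violation barely move.

Put $\ell=\ln d$ and $\varepsilon=\ell/(2G)\le2\ell/\sqrt d$. Fix $\lambda>1$ with $\lambda^3\le1+\alpha/6$, and an integer $k$ with $k\alpha/64\ge2+16/\alpha$.

Call an entry $w_{ij}$ *small* if $w_{ij}^2\le d^{-1/2+\alpha/6}$, *large* if $w_{ij}^2>d^{-1/5}$, and *medium* otherwise. Medium and large entries satisfy
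$$\omega(w_{ij}^2-2\mu)\ge\tfrac14\min\{w_{ij}^4,w_{ij}^2\}.\tag{11}$$
Let $w_i'$ be $w_i$ with its large entries replaced by zeros.

**Step 1: the initial scores.** Independently place each coordinate in one of the batches $J_1,\dots,J_k$, with probability $\varepsilon/k$ each, or otherwise in $J_0$. Let $J=J_1\cup\dots\cup J_k$. Choose independent uniform signs $x_j$ for $j\in J_0$, and define
$$s_i=\sum_{j\in J_0}w_{ij}x_j+\sum_{j\in J,\ w_{ij}\text{ large}}|w_{ij}|-2G.$$
However the remaining signs are chosen,
$$\langle x,w_i\rangle-2G\le s_i+\sum_{j\in J}w'_{ij}x_j.\tag{12}$$

Fix $i$ and write $s_i+2G=\sum_jY_j$, with one independent term for each coordinate. Each $\mathbb Ee^{Y_j}$ is at least $1$.

If $t=w_{ij}$ is not large, then $\mathbb Ee^{Y_j}=(1-\varepsilon)\cosh t+\varepsilon$, so
$$\ln\mathbb Ee^{Y_j}\le\ln\cosh t-\varepsilon t^2/2+\varepsilon t^4.$$
The last terms sum to at most $\ell d^{-1/5}$.

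If $t$ is large, then $\mathbb Ee^{Y_j}\le(1+\varepsilon)\cosh t$, so
$$\ln\mathbb Ee^{Y_j}\le\ln\cosh t-\varepsilon t^2/2+\varepsilon(1+t^2).$$
By (11), the last terms sum to at most $8\varepsilon d^{2/5}\Delta(w_i)=o(1)\Delta(w_i)$.

Now use Lemma 2 with $\zeta=\eta$, the identity $\varepsilon G=\ell/2$ and the bound on $n$. They give
$$\mathbb Ee^{s_i}\le Cn^{-1}d^{-\alpha}\sqrt G\,e^{-c\Delta(w_i)}.\tag{13}$$

Let $\mathbb P_i$ have density $e^{s_i}/\mathbb Ee^{s_i}$. Under $\mathbb P_i$ the coordinates are independent, and $Y_j$ has variance at least $cw_{ij}^2$ when $|w_{ij}|\le1$. By (3), (9) and (13),
$$\mathbb P\{a\le s_i\le a+1\}\le Cn^{-1}d^{-\alpha}e^{-a}\qquad(a\in\mathbb R).$$
Summing over $i$ and over unit intervals, and using $\lambda>1$, we get
$$\mathbb P\{\max_is_i>-\alpha\ell/4\}=o(1),\qquad\mathbb E\sum_ie^{\lambda s_i}\mathbf 1_{\{s_i\le0\}}\le Cd^{-\alpha}.$$
Thus, with probability $1-o(1)$,
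$$\max_is_i\le-\alpha\ell/4\qquad\text{and}\qquad\sum_ie^{\lambda s_i}\le d^{-3\alpha/4}.\tag{14}$$

**Step 2: exceptional constraints.** Call $i$ *ordinary* if
$$\sum_{j\in J_b}(w'_{ij})^2\le\frac\ell k+1\quad(1\le b\le k)\qquad\text{and}\qquad\sum_{j\in J,\ w_{ij}\text{ medium}}w_{ij}^2\le1,\tag{15}$$
and *exceptional* otherwise. Put $V_i=\sum_{j\in J}(w'_{ij})^2$.

Let $\Sigma$ be $V_i$ or one of the sums in (15), and let $\bar\Sigma\le\ell$ be its mean under $\mathbb P$. For entries that are not large, $\mathbb P_i\{j\in J_b\}\le\varepsilon/k$. Hence, for $0\le\tau\le\ell^2$,
$$\mathbb E_ie^{\tau\Sigma}\le\exp\{\tau\bar\Sigma(1+\tau d^{-1/5})\}\le2e^{\tau\bar\Sigma}.$$
In particular, $\mathbb E_ie^{2V_i}\le2d^2$ and $\mathbb P_i\{\Sigma>\bar\Sigma+\frac12\}\le2e^{-\ell^2/2}$.

The first $k$ sums in (15) have means at most $\ell/k$. If $\Delta(w_i)\le\ell^2$, then by (11) the last sum has mean at most $4\varepsilon d^{1/2-\alpha/6}\ell^2=o(1)$. Such an $i$ is therefore exceptional with $\mathbb P_i$-probability at most $Ce^{-\ell^2/2}$. If instead $\Delta(w_i)>\ell^2$, then (13) already contains a factor $e^{-c\ell^2}$. The Cauchy–Schwarz inequality under $\mathbb P_i$ now yields
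$$\sum_i\mathbb E\big[e^{s_i+V_i};\ i\text{ exceptional}\big]\le Cd^2e^{-c\ell^2}=o(1).\tag{16}$$

**Step 3: filling the batches.** Put $s_i^0=s_i$ and $s_i^b=s_i^{b-1}+\sum_{j\in J_b}w'_{ij}x_j$. At stage $b$, let $A_b$ be the set of ordinary $i$ with $s_i^{b-1}\ge-\alpha\ell/4$.

If $|A_b|>d^{1/2-\alpha/3}$, use independent uniform signs on $J_b$. Otherwise apply the balancing theorem with $\phi=1/\lambda$ to
$$a_j=\big(w_{ij}\mathbf 1_{\{w_{ij}\text{ small}\}}\big)_{i\in A_b},\qquad j\in J_b.$$
This is allowed because $\|a_j\|^2\le d^{-\alpha/6}\le1-\phi$. In both cases, conditionally on the past,
$$\mathbb E\exp\Big\{\sum_{j\in J_b}v_jx_j\Big\}\le e^{\lambda\|v\|^2/2}\qquad\text{for all }v.\tag{17}$$

When the balancing theorem is used and $i\in A_b$, the increment $s_i^b-s_i^{b-1}$ equals $\langle B,v\rangle$ for the following $v$. Its first block is $\sqrt\lambda$ times the medium part of $w_i$ on $J_b$, and its second block is the coordinate vector indexed by $i$. By (15), $\|v\|^2\le\lambda+1\le3$. Therefore, conditionally on the past,
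$$\mathbb P\{s_i^b-s_i^{b-1}>\ell^{3/4}\}\le e^{-\ell^{3/2}/6}\qquad(i\in A_b).\tag{18}$$

**Step 4: the final scores.** By (17), the probability of $s_i^k\ge0$, given the outcome of Step 1, is at most $e^{s_i+V_i}$. By (16), all exceptional scores end below zero with probability $1-o(1)$.

Now condition on an outcome of Step 1 that satisfies (14), and put $\Phi_b=\sum_{i\text{ ordinary}}e^{\lambda s_i^b}$. From (15) and (17),
$$\mathbb E\Phi_b\le d^{-3\alpha/4}e^{\lambda^3(\ell+k)/2}\le Cd^{1/2-2\alpha/3}.$$
We have $|A_b|\le d^{\lambda\alpha/4}\Phi_{b-1}$ and $\lambda<4/3$. By Markov's inequality, the balancing theorem is used at all $k$ stages with probability $1-o(1)$. By (18), with probability $1-o(1)$ no score indexed by $A_b$ increases by more than $\ell^{3/4}$ at stage $b$.

For an ordinary $i\notin A_b$, put $y=-\alpha\ell/8-s_i^{b-1}\ge\alpha\ell/8$. By (15), (17) and the choice of $k$, the conditional probability that $s_i^b>-\alpha\ell/8$ is at most
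$$e^{-ky^2/(8\ell)}\le e^{-k\alpha y/64}\le d^{-2}e^{-\lambda y}\le d^{-1}e^{\lambda s_i^{b-1}}.$$
These probabilities sum to at most $\Phi_{b-1}/d$, whose expectation is $o(1)$.

By induction on $b$, with probability $1-o(1)$ every ordinary score satisfies
$$s_i^k\le-\alpha\ell/8+k\ell^{3/4}<0.$$
Hence all final scores are negative with positive probability, and (12) gives the required vertex. ∎
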